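# UNIVERSAL SCHEMES AND THE KUHN–TUCKER CONDITIONS

Claude

*Autonomous unpublished manuscript*

A log-optimum portfolio is characterized by the Kuhn–Tucker conditions: the expected ratio of any competing return to its own is at most 1. We ask whether these conditions can be met on time average in a stationary ergodic market with unknown distribution. In general they cannot. For every closed set of possible return vectors we find the least bound that a universal scheme can guarantee in place of 1. It is the value of a linear program, and for a race with $m$ horses it equals $m$. We deduce that finite-valued stationary ergodic processes can be predicted universally in $f$-divergence if and only if $f(\rho)=o(\rho^2)$. The scheme that attains the bound has $L^1$-dominated log returns, which settles a problem of Algoet (1992). We also characterize the classes of markets on which the conditions given the infinite past can be met.

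## 1. Introduction

Let $\{X_t\}$ be a two-sided stationary ergodic sequence of return vectors for $m\ge2$ stocks. We measure the returns of each day against the best stock of that day, so that $X_t$ lies in
$$\mathscr U=\{x\in[0,1]^m:\ \max_j x^j=1\}.$$
If the values lie in a nonempty closed set $\mathscr X\subseteq\mathscr U$, we speak of a *market in $\mathscr X$*. A horse race with winners $J_t$ is the market $X_t=e_{J_t}$, where $e_1,\dots,e_m$ are the unit vectors. We write $T$ for the shift, $X=X_0$, $X^t=(X_0,\dots,X_{t-1})$, $X^{-t}=(X_{-t},\dots,X_{-1})$ and $X^-=(\dots,X_{-2},X_{-1})$.

A portfolio is a probability vector $b$, with return $(b,x)=\sum_jb^jx^j$. The uniform portfolio is denoted by $u$. For a distribution $\mu$ on $\mathscr U$, define the *Kuhn–Tucker ratio*
$$K(b,\mu)=\max_j\int\frac{x^j}{(b,x)}\,\mu(dx)=\max_{b'}\int\frac{(b',x)}{(b,x)}\,\mu(dx),\tag{1}$$
with $K=\infty$ if $(b,x)$ vanishes with positive probability. Always $K\ge1$. By Bell and Cover (1980, 1988), equality holds exactly when $b$ maximizes $\int\log(b,x)\,d\mu$, and all such portfolios have the same return $\mu$-almost everywhere. This is also the numeraire property of Long (1990). We fix a measurable log-optimum selection $b^*(\mu)$, as in Algoet and Cover (1988).

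Let $\mu_t$ and $\bar\mu_t$ be the conditional distributions of $X_t$ given $X^t$ and given the whole past $(\dots,X_{t-1})$. Put $\bar Y_t=(b^*(\bar\mu_t),X_t)$ and $\bar Y=\bar Y_0$. A *scheme* is a sequence of Borel portfolios $\hat b_t=\hat b_t(X^t)$. It is *universal on $\mathscr X$* if, for every market in $\mathscr X$,
$$\frac1n\sum_{0\le t<n}\log(\hat b_t,X_t)\to W=E\{\log\bar Y\}\quad\text{a.s.}\tag{2}$$
Algoet and Cover (1988) proved that $W$ is the growth rate of the informed investor, who holds $b^*(\mu_t)$, and that no scheme grows faster. Algoet (1992) proved that universal schemes exist.

Both proofs draw on the Kuhn–Tucker conditions of the informed investor. It is natural to ask whether a universal scheme can acquire these conditions along with the growth rate. Let
$$K_t=K(\hat b_t,\mu_t),\qquad \bar K_t=K(\hat b_t,\bar\mu_t).$$
The informed investor has $K_t=1$ every day.

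**Problem 1** (Existence of a universal Kuhn–Tucker scheme). Find a scheme such that, for every market in $\mathscr X$,
$$\frac1n\sum_{0\le t<n}K_t\to1\quad\text{a.s.}\tag{3}$$
Failing this, find the least bound on the limit superior that a universal scheme can guarantee.

We shall prove that the least bound is
$$\kappa(\mathscr X)=1+\max_{\pi,\,i}\ \frac{\pi\{x:x^i=0\}}{\int x^i\,\pi(dx)},\tag{4}$$
where $\pi$ ranges over the distributions on $\mathscr X$ and $i$ over the stocks with the largest mean return under $\pi$. One scheme attains this bound for all $\mathscr X$ at once, and (3) is possible if and only if $\kappa(\mathscr X)=1$.

For horse races the question concerns prediction with small relative error. Ornstein (1978) found estimates $\hat P(j|J^{-t})$ that converge almost surely to $P(j|J^-)$ for every stationary ergodic process, and Morvai, Yakowitz and Györfi (1996) found simpler ones. Ryabko (1988) obtained consistency in time-averaged information divergence. Morvai, Yakowitz and Algoet (1997) obtained consistency in expected information divergence, which is the strongest divergence for which we know a universal result. We determine how much further one can go. Every $f$-divergence of subquadratic growth can be made to vanish, and Pearson's $\chi^2$-divergence cannot.

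Bailey (1976) proposed to bet with Ornstein's estimates. Algoet (1992, Section 2) noticed that an integrability condition had not been established, worked around it, and left the following as a challenge.

**Problem 2** (Existence of a dominated prediction scheme). Find estimates that, for every stationary ergodic process with values in $\{1,\dots,m\}$, converge almost surely to $P(\cdot|J^-)$ and satisfy $E\{\sup_t[-\log\hat P(J_0|J^{-t})]\}<\infty$.

Our scheme solves this problem too, with a bound that does not depend on the process.

We know of no earlier treatment of Problem 1 and no published solution of Problem 2. Later work on universal portfolios, such as Györfi, Lugosi and Udina (2006), compares growth rates. So does the comparison with the numeraire portfolio by Cuchiero, Schachermayer and Wong (2019). Morvai and Weiss (2011) treat unbounded losses in prediction, but their errors are differences of conditional means.

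Section 2 examines the constant $\kappa$. The scheme is built in Section 3 and shown to be optimal in Section 4. Section 5 treats $f$-divergences. In Section 6 we show that, for an arbitrary class of markets, the obstacle to (3) with $\bar K_t$ is the estimation of one real parameter.

We use three known facts. The first two are Lemmas 1 and 2 of Algoet (1992), due to Breiman (1957) and to Algoet and Cover (1988). The third is the strong law for martingale differences.

**Lemma 1.**

(a) *If $g_t\to g$ a.s. and $E\{\sup_t|g_t|\}<\infty$, then $n^{-1}\sum_{t<n}g_t\circ T^t\to E\{g\}$ a.s.*

(b) *If $S_n\ge0$ and $E\{S_n\}\le1$, then $\limsup_n n^{-1}\log S_n\le0$ a.s.*

(c) *If $h_t$ is a function of $X^{t+1}$ bounded by a constant times $(1+t)^{1/4}$, then $n^{-1}\sum_{t<n}(h_t-E\{h_t|X^t\})\to0$ a.s. The same holds with the whole past in place of $X^t$.*

A scheme that satisfies (3) is universal. Indeed, the product over $t<n$ of $(b^*(\mu_t),X_t)/[K_t\,(\hat b_t,X_t)]$ has mean at most 1, so Lemma 1(b) applies, and $\log K_t\le K_t-1$. The same argument works for $\bar K_t$.

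Since $\sum_jx^j\ge1$ on $\mathscr U$, we have $(u,x)\ge1/m$ and
$$\int\frac{\mu(dx)}{(b,x)}\le mK(b,\mu).\tag{5}$$

**Lemma 2.** *Suppose $b_n\to b$.*

(a) *If $K(b,\mu)<\infty$, then $1/(b_n,x)\to1/(b,x)$ in $L^1(\mu)$, and so $K(b_n,\mu)\to K(b,\mu)$.*

(b) *If $\pi_n\to\mu$ weakly, then $K(b,\mu)\le\liminf_nK(b_n,\pi_n)$.*

**Proof.** Eventually $b_n\ge b/2$ in every coordinate, so (a) follows from (5) by dominated convergence. For (b), note that $K$ is the supremum over $j$ and $\delta>0$ of the jointly continuous functions $\int x^j/[(b,x)+\delta]\,d\mu$. □

## 2. The constant $\kappa$

Let $Z_i=\{x\in\mathscr X:x^i=0\}$ be the set where stock $i$ defaults. Let $\mathscr V_i$ be the set of finite measures $\nu$ on $\mathscr X$ such that $\int x^j\,d\nu\le1$ for all $j$, with equality for $j=i$. Rescaling $\pi$ turns (4) into
$$\kappa=1+\max\{\nu(Z_i):\ 1\le i\le m,\ \nu\in\mathscr V_i\}.\tag{6}$$
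These measures have mass at most $m$, so each $\mathscr V_i$ is weakly compact. Every unit point mass belongs to some $\mathscr V_i$, and $Z_i$ is closed, so the maximum is attained. On $Z_i$ we have $\sum_{j\ne i}x^j\ge1$, whence $1\le\kappa\le m$.

Here are three examples.

- If no stock can default, then $\kappa=1$.
- For a horse race, counting measure gives $\kappa=m$.
- For cash and a bond that pays either $1+y>1$ or nothing, $\mathscr X$ consists of $(1/(1+y),1)$ and $(1,0)$. Then $\kappa=1+y/(1+y)$.

Defaults enter in the following way. If the preferred stock defaults with small probability $\varepsilon$, the log-optimum investor keeps an amount of order $\varepsilon$ elsewhere. On default days he is beaten by a factor of order $1/\varepsilon$. Those days contribute little to the expected logarithm, but they contribute a constant to the expected ratio. The next lemma bounds this constant. For $R\ge1$ let
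$$\psi_R(v)=(v-R)^+,\qquad\theta(R)=\sup_\mu\int\psi_R\!\left(\frac1{(b^*(\mu),x)}\right)\mu(dx),$$
where $\mu$ ranges over the distributions on $\mathscr X$.

**Lemma 3.** $\lim_{R\to\infty}\theta(R)\le\kappa-1$.

**Proof.** The function $\theta$ is nonincreasing and at most $m$. Choose $R_n\to\infty$ and distributions $\pi_n$ whose integrals tend to the limit. Put $b_n=b^*(\pi_n)$ and $\nu_n(dx)=\pi_n(dx)/(b_n,x)$. Then $\int x^j\,d\nu_n\le1$ for all $j$, and $\int(b_n,x)\,d\nu_n=1$.

Along a subsequence, $b_n\to b$ and $\nu_n\to\nu$ weakly, and both relations pass to the limit. Hence $\nu\in\mathscr V_i$ for any $i$ with $b^i>0$. Fix such an $i$ and $\delta>0$. For large $n$, the $n$th integral is at most
$$\nu_n\{(b_n,x)\le1/R_n\}\le\nu_n\{x^i\le\delta\}.$$
The last set is closed, so the limit is at most $\nu\{x^i\le\delta\}$. Let $\delta\searrow0$ and use (6). □

## 3. A universal scheme that attains the constant

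### 3.1. Construction

Let $[x]_k$ be obtained by rounding each coordinate of $x$ up to a positive multiple of $2^{-k}$. The finite fields
$$\mathscr F_k=\sigma([X_{-1}]_k,\dots,[X_{-k}]_k)$$
increase to $\sigma(X^-)$. A *rule of order $k$* is a fixed $\mathscr F_k$-measurable portfolio, that is, a finite table that does not involve the market distribution. For a given market, let
$$Y^{(k)}=(b^*(P(dx|\mathscr F_k)),X),\qquad W_k=E\{\log Y^{(k)}\}\in[-\log m,0].$$

We first show that certain averages of the informed returns $Y^{(k)}$ can be reproduced uniformly over all markets. The proof combines Algoet's separate accounts with averaging over starting times, as in Morvai, Yakowitz and Algoet (1997). Its last step is an increment argument of the kind used for Szemerédi's regularity lemma.

**Lemma 4.** *For all $k\ge1$ and $\delta>0$ there exist a rule $a$ and a nonempty finite set $I$ of integers exceeding $k$ such that, for every market,*
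$$E\Big|(a,X)-\frac1{|I|}\sum_{l\in I}Y^{(l)}\Big|\le\delta.$$

**Proof.** Fix $\varepsilon>0$. We first find $k'>k$ and a rule $a'$ of order $k'$ such that
$$E\{\log(a',X)\}\ge W_k-3\varepsilon\quad\text{for every market.}\tag{7}$$

Choose a finite set $G$ of strictly positive portfolios such that every portfolio $b$ satisfies $e^{-\varepsilon}b\le g$ for some $g\in G$. Let $M$ be the number of rules of order $k$ with values in $G$. In any market, one of these rules has expected log return at least $W_k-\varepsilon$.

Open $M$ equal accounts on day $-s$, one for each rule, and let $a_s$ be their pooled portfolio on day 0. Then $\prod_{0\le s<L}(a_s,X)\circ T^s$ is the growth over $L$ days of such a pool opened on day 0. By stationarity,
$$\sum_{0\le s<L}E\{\log(a_s,X)\}\ge L(W_k-\varepsilon)-\log M.$$
Take $L>\varepsilon^{-1}\log M$. By concavity, $L^{-1}\sum_{s<L}a_s$ has expected log return at least $W_k-2\varepsilon$.

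Define $a'$ as the same average, with the accounts valued at the rounded returns $[X_t]_{k'}$. For $k'\ge k+L$ this is a rule of order $k'$. If $g_0$ is the least coordinate that occurs in $G$, rounding multiplies the value of each account by a factor between 1 and $(1+2^{-k'}/g_0)^L$. For large $k'$ this is at most $e^\varepsilon$, and each coordinate of the pooled portfolio retains at least a fraction $e^{-\varepsilon}$ of its size. This proves (7).

Let $\rho=(a',X)/Y^{(k')}$. The Kuhn–Tucker conditions give $E\{\rho\}\le1$, so
$$E\{(1-\sqrt\rho)^2\}\le2E\{1-\sqrt\rho\}\le-E\{\log\rho\}.$$
Both returns lie in $[0,1]$, so they differ by at most $2|1-\sqrt\rho|$. Therefore
$$E\big|(a',X)-Y^{(k')}\big|^2\le4(W_{k'}-W_k+3\varepsilon).\tag{8}$$

Repeat the step from $k$ to $k'$ to obtain orders $k<k_1<\dots<k_q$. Let $I=\{k_1,\dots,k_q\}$, and let $a$ be the average of the $q$ rules. The bounds (8) telescope, so by convexity the mean square error of $a$ is at most $4(q^{-1}\log m+3\varepsilon)$. This is below $\delta^2$ for small $\varepsilon$ and large $q$. □

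Fix $0<\eta\le1/2$ and put $\eta_r=2^{-r}\eta$ for $r\ge1$. Apply Lemma 4 with $k=r$ and $\delta=\eta_r^3/m^2$. Call the resulting rule $a_r$, its order $L_r$, and the corresponding average of informed returns $\tilde Y_r$. Let
$$\beta_r=(1-\eta_r)a_r+\eta_ru.$$
Both $(\beta_r,X)$ and $(1-\eta_r)\tilde Y_r+\eta_r(u,X)$ are at least $\eta_r/m$. Comparing their reciprocals gives
$$\frac1{(\beta_r,X)}\le\frac1{(1-\eta_r)\tilde Y_r}+\zeta_r,\qquad E\{\zeta_r\}\le\eta_r,\tag{9}$$
where $\zeta_r=(m/\eta_r)^2|(a_r,X)-\tilde Y_r|$.

Set $\beta_0=u$, and choose integers $0=t_0<t_1<\cdots$ with
$$t_r^{1/4}\ge\sum_{1\le s\le r}mL_s/\eta_s.$$
Our scheme is
$$\hat b_t=\beta_r\circ T^t\qquad\text{for }t_r\le t<t_{r+1}.\tag{10}$$
It is nonanticipating because $L_r\le t_r$, and it does not depend on $\mathscr X$. For a horse race it is the shifted version of the prediction scheme $\hat P(j|J^{-t})=\beta_r^j$.

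### 3.2. Convergence and domination

**Theorem 1.** *For every market,*
$$(\beta_r,X)\to\bar Y\quad\text{and}\quad K(\beta_r,\bar\mu_0)\to1\quad\text{a.s.}$$
*Moreover $E\{\sup_r|\log(\beta_r,X)|\}<\infty$, and the scheme (10) is universal on $\mathscr U$.*

*For a horse race, $\hat P(\cdot|J^{-t})\to P(\cdot|J^-)$ a.s., and for all $\delta>0$,*
$$P\Big\{\inf_t\hat P(J_0|J^{-t})<\delta\Big\}\le c\,\delta,\qquad E\Big\{\sup_t[-\log\hat P(J_0|J^{-t})]\Big\}\le1+\log c.\tag{11}$$
*Here $c$ depends only on $m$ and $\eta$, and $c\to m$ as $\eta\searrow0$.*

**Proof.** Let $b_k=b^*(P(dx|\mathscr F_k))$. By martingale convergence, $P(dx|\mathscr F_k)\to\bar\mu_0$ weakly a.s. By Lemma 2(b), every accumulation point of $b_k$ is log-optimum for $\bar\mu_0$. All such portfolios have the same return on the support of $\bar\mu_0$, which almost surely contains $X$. Thus $Y^{(k)}\to\bar Y$, and so $\tilde Y_r\to\bar Y$. The expected errors in Lemma 4 are summable over $r$, so $(\beta_r,X)\to\bar Y$ a.s.

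Now condition on $X^-$. For almost every past, $(\beta_r,x)$ converges to the log-optimum return for $\bar\mu_0$-almost all $x$. Every accumulation point of $\beta_r$ is therefore log-optimum, and Lemma 2(a) gives $K(\beta_r,\bar\mu_0)\to1$. In a horse race the only log-optimum portfolio is $P(\cdot|J^-)$, so the estimates converge to it.

Next we bound $V=\sup_k1/Y^{(k)}$. This step concerns only the informed investor and follows familiar lines; cf. Chung (1961) and Algoet and Cover (1988). Fix $0<\delta<1$. Partition $\mathscr U$ into cells according to the first index $j$ with $x^j=1$ and the integers $\lfloor\log_2\max(x^h,\delta)\rfloor$, $1\le h\le m$. If $x,x'$ lie in one cell, then $(b,x')\le2(b,x)+2\delta$ for every $b$.

For a cell $C$, let $\tau$ be the first $k$ such that $(b_k,x)<\delta$ for some $x\in C$. On $\{\tau=k\}$ we have $(b_k,x)\le4\delta$ throughout $C$, so
$$P\{X\in C|\mathscr F_k\}\le4\delta\,E\{X_0^j/(b_k,X)\,|\,\mathscr F_k\}\le4\delta.$$
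Hence $P\{X\in C,\tau<\infty\}\le4\delta$. Summing over cells yields
$$P\{V>1/\delta\}\le4m\delta\,(2+\log_2(1/\delta))^m,$$
so $E\{\log V\}<\infty$. For a horse race the cells may be taken to be the $m$ points $e_j$, and the same argument gives $P\{V>1/\delta\}\le m\delta$.

With $\zeta=\sum_r\zeta_r$, inequality (9) implies
$$\sup_{r\ge1}\frac1{(\beta_r,X)}\le\frac V{1-\eta}+\zeta,\qquad E\{\zeta\}\le\eta.$$
This proves domination, and Lemma 1(a) gives (2).

Finally, if the right side exceeds $1/\delta$, then $V>(1-\eta)(1-\sqrt\eta)/\delta$ or $\zeta>\sqrt\eta/\delta$. For $\delta\le1/m$ this gives the first bound in (11) with
$$c=\frac m{(1-\eta)(1-\sqrt\eta)}+\sqrt\eta.$$
For larger $\delta$ that bound is trivial. The second bound follows by integration. □

This solves Problem 2.

### 3.3. The average Kuhn–Tucker ratio

Although $K(\beta_r,\bar\mu_0)\to1$, these ratios need not be dominated, and Breiman's theorem does not apply to them. We control their large values by using the fact that (9) holds for periodic markets as well.

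**Theorem 2.** *For every $\mathscr X$ and every market in $\mathscr X$, the scheme (10) satisfies*
$$\limsup_n\frac1n\sum_{0\le t<n}K_t\le\kappa(\mathscr X)\quad\text{a.s.}$$
*The same is true of $\bar K_t$.*

**Proof.** Fix $R\ge1$. By (5) and the definition of $\theta$, we have $E\{1/Y^{(k)}\}\le m$ and $E\{\psi_R(1/Y^{(k)})\}\le\theta(R)$. By convexity, both bounds hold for $\tilde Y_r$. Since $\psi_R$ is nondecreasing with Lipschitz constant 1, (9) yields
$$E\{\psi_R(1/(\beta_r,X))\}\le\theta(R)+(2m+1)\eta_r\tag{12}$$
for every market in $\mathscr X$.

Take any sequence $x_0,x_1,\dots$ in $\mathscr X$, and put $h_t=\psi_R(1/(\hat b_t,x_t))$. Given $t_r<q\le t_{r+1}$, repeat the block $x_{t_r},\dots,x_{q-1}$ periodically, with a uniformly distributed phase. This is a market in $\mathscr X$, for which the left side of (12) is an average over the block. Its terms agree with $h_t$ except in the first $L_r$ positions, where $h_t\le m/\eta_r$. Thus
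$$\sum_{t_r\le t<q}h_t\le(q-t_r)\big[\theta(R)+(2m+1)\eta_r\big]+mL_r/\eta_r.$$
By the choice of $t_r$, the last terms add up to at most $n^{1/4}$ by day $n$. So for every sequence in $\mathscr X$,
$$\limsup_n\frac1n\sum_{0\le t<n}h_t\le\theta(R).\tag{13}$$

Return to the given market. Since $X_t^j\le1$,
$$\frac{X_t^j}{(\hat b_t,X_t)}\le\min\Big\{R,\frac{X_t^j}{(\hat b_t,X_t)}\Big\}+h_t.$$
Conditioning gives
$$\begin{aligned}\bar K_t&\le\min(R,\bar K_t)+E\{h_t|\dots,X_{t-1}\},\\ K_t&\le E\{\min(R,\bar K_t)|X^t\}+E\{h_t|X^t\}.\end{aligned}$$
Write $\min(R,\bar K_t)=g_t\circ T^t$. Theorem 1 says that $g_t\to1$ a.s. As the $g_t$ are uniformly bounded, also $E\{g_t|X^{-t}\}\to1$ a.s. [Blackwell and Dubins (1962)]. By Lemma 1(a),
$$\frac1n\sum_{t<n}\min(R,\bar K_t)\to1,\qquad\frac1n\sum_{t<n}E\{\min(R,\bar K_t)|X^t\}\to1\quad\text{a.s.}\tag{14}$$
Since $h_t\le\max(m,t^{1/4})$, Lemma 1(c) and (13) show that both limits superior in the theorem are at most $1+\theta(R)$. Lemma 3 completes the proof. □

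## 4. No universal scheme does better

Call a scheme *consistent on $\mathscr X$* if, for every market in $\mathscr X$,
$$\frac1n\sum_{0\le t<n}\big|(\hat b_t,X_t)-\bar Y_t\big|\to0\quad\text{in probability.}\tag{15}$$

A consistent scheme must eventually treat rare independent defaults as a log-optimum investor would. Over one period, such defaults can be imitated by a timetable with a very long period. Someone who knows the timetable soon locates its phase and then foresees the defaults. Repeating this deception on longer and longer time scales leads to the following lemma.

**Lemma 5.** *Suppose $\kappa>1$ and $\{\hat b_t\}$ is consistent on $\mathscr X$. Let $0<\gamma<1/4$, and let $\mathscr E\subseteq(0,1)$ have infimum 0. There exist a market in $\mathscr X$, a constant $\alpha>0$, numbers $\varepsilon_r\in\mathscr E$ and integers $n_r\to\infty$ such that, almost surely, the following hold for all large $r$.*

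(a) $\sum_{t<n_r}K_t\ge(1-3\gamma)\kappa n_r$.

(b) *On at least $\alpha\varepsilon_rn_r$ days $t<n_r$ there is a vector $y$ with $\mu_t\{y\}\ge1/2$ and $(\hat b_t,y)\le2\varepsilon_r$.*

*Both statements also hold with $\bar K_t$ and $\bar\mu_t$.*

The proof is given in the Appendix.

**Theorem 3.** *Let $\{\hat b_t\}$ be universal on $\mathscr X$, and let $\kappa'<\kappa(\mathscr X)$. There is a market in $\mathscr X$ for which*
$$\limsup_n\frac1n\sum_{0\le t<n}K_t>\kappa'\quad\text{a.s.},$$
*and likewise for $\bar K_t$. Consequently, a scheme satisfying (3) for all markets in $\mathscr X$ exists if and only if $\kappa(\mathscr X)=1$.*

**Proof.** Since $K\ge1$, we may assume $\kappa>1$. By Lemma 5(a), it suffices to show that a universal scheme is consistent.

The ratio $\rho_t=(\hat b_t,X_t)/\bar Y_t$ has conditional mean at most 1 given the whole past. So Lemma 1(b) applies to $\prod_{t<n}[(1+\rho_t)/2]$. Universality means that $n^{-1}\sum_{t<n}\log\rho_t\to0$. Hence
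$$\limsup_n\frac1n\sum_{t<n}\log\frac{1+\rho_t}{2\sqrt{\rho_t}}\le0\quad\text{a.s.}$$
The summands are nonnegative, and for each $\delta>0$ they are bounded away from 0 when $|\rho_t-1|\ge\delta$. Such days therefore have density 0. The summands in (15) are at most $\min(1,|\rho_t-1|)$, so (15) follows.

The last assertion follows from Theorem 2 and the fact that (3) implies universality. □

**Remark 1.** The bound $\kappa$ is the price of attaining the growth rate exactly. With $\hat b_t$ as in (10) and $0<\lambda<1$, consider the scheme $\lambda\hat b_t+(1-\lambda)u$. It loses at most $\log(1/\lambda)$ in growth rate. Its ratio given the whole past is at most $\min\{m/(1-\lambda),\bar K_t/\lambda\}$. By (14), its average ratio is asymptotically at most $1/\lambda$, for either kind of past.

In a horse race, then, a gambler who gives up an arbitrarily small amount of growth can keep the average ratio arbitrarily close to 1. A gambler who gives up none can guarantee only $m$. Algoet's pooling of accounts with $\lambda\nearrow1$ recovers the full growth rate, but no method of combining them can also preserve the bounds $1/\lambda$.

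## 5. Universal prediction in $f$-divergence

Let $f:[0,\infty)\to[0,\infty)$ be continuous and convex, and let it vanish at 1 and nowhere else. For distributions $p,q$ on $\{1,\dots,m\}$, put
$$D_f(p\|q)=\sum_jq_jf(p_j/q_j).$$
A term with $q_j=0$ is read as $p_j\lim_{\rho\to\infty}f(\rho)/\rho$, with $0\cdot\infty=0$. For a predictor $\hat P$, let
$$\Delta_t=D_f\big(P(\cdot|J^t)\,\big\|\,\hat P(\cdot|J^t)\big).$$

**Theorem 4.** *The following are equivalent.*

(i) *$f(\rho)=o(\rho^2)$ as $\rho\to\infty$.*

(ii) *Some predictor has $n^{-1}\sum_{t<n}\Delta_t\to0$ in probability for every stationary ergodic process with values in $\{1,\dots,m\}$.*

(iii) *For every such process, the predictor (10) has $n^{-1}\sum_{t<n}\Delta_t\to0$ a.s. and $E\{\Delta_t\}\to0$.*

*The equivalence remains true if the first argument of $D_f$ is conditioned on the whole past.*

**Proof.** Assume (i) and let $\delta>0$. By convexity, $f(\rho)/|\rho-1|$ is bounded on bounded sets. So there is a $C$ with $f(\rho)\le C|\rho-1|+\delta\rho^2$ for all $\rho$. In a horse race $K(q,p)=\max_jp_j/q_j$, and hence
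$$\Delta_t\le C\sum_j\big|P(j|J^t)-\hat P(j|J^t)\big|+\delta K_t.$$
By Theorem 1, martingale convergence and Lemma 1(a), the first term tends to 0 in mean and in almost sure time average. The time average of $K_t$ is asymptotically at most $m$ by Theorem 2. Its mean is at most $2m+1$ by (9). Since $\delta$ is arbitrary, (iii) follows. Clearly (iii) implies (ii).

Now suppose that (ii) holds and (i) fails. Then for some $a>0$ there are arbitrarily large $\rho\ge1$ with $f(\rho)\ge a\rho^2$. Let $\mathscr E$ consist of the corresponding numbers $1/(4\rho)$.

The divergence is lower semicontinuous on a compact set and vanishes only when $p=q$. So (ii) forces the time average of $\sum_j|P(j|J^t)-\hat P(j|J^t)|$ to vanish in probability. By martingale convergence and Lemma 1(a), it makes no difference here which past is used. Thus the predictor is consistent, and Lemma 5 applies.

On each day counted in Lemma 5(b), some horse has true probability $p\ge1/2$ and estimated probability $q\le2\varepsilon_r$. Thus $p/q\ge1/(4\varepsilon_r)$. Since $f(\rho)/\rho$ is nondecreasing for $\rho\ge1$,
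$$\Delta_t\ge p\,\frac{f(p/q)}{p/q}\ge\frac a{8\varepsilon_r}.$$
Almost surely, then, $n_r^{-1}\sum_{t<n_r}\Delta_t\ge a\alpha/8$ for all large $r$. This contradicts (ii).

For the whole past, use $\bar K_t$ and $\bar\mu_t$ throughout. □

**Remark 2.** For $s>1$, the power divergence $\sum_jp_j^sq_j^{1-s}-1$ can be made to vanish universally exactly when $s<2$. The first failure is the $\chi^2$-divergence.

## 6. Smaller classes of markets

For a market with distribution $P$, define
$$N(P)=E\{1/\bar Y\}\in[1,m].$$
This is the mean factor by which the best stock of the day beats the log-optimum portfolio given the infinite past. In a horse race it is the expected number of horses that have a positive chance of winning, given the infinite past.

**Theorem 5.** *For any class $\mathscr C$ of markets, the following are equivalent.*

(i) *Some scheme has $n^{-1}\sum_{t<n}\bar K_t\to1$ a.s. for every $P\in\mathscr C$.*

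(ii) *There are real Borel functions $N_n=N_n(X^n)$ such that $N_n\to N(P)$ a.s. for every $P\in\mathscr C$.*

**Proof.** Assume (i). We show that one may take
$$N_n=\frac1n\sum_{0\le t<n}\min\{t^{1/4},1/(\hat b_t,X_t)\}.$$
Put
$$M(b,\mu,C)=\int\min\{C,1/(b,x)\}\,d\mu,\qquad M^*(\mu)=\int\frac{d\mu}{(b^*(\mu),x)}.$$
For $0<\delta\le1$, let $\omega_\delta(\mu)$ be the supremum of $|M(b,\mu,C)-M^*(\mu)|$ over all $b$ with $K(b,\mu)<1+\delta$ and all $C>1/\delta$.

By (5), $\omega_\delta\le2m$. By Lemma 2(a), the supremum may be restricted to rational $b$ and $C$, so $\omega_\delta$ is measurable. If $K(b_n,\mu)\to1$, then every accumulation point of $b_n$ is log-optimum by Lemma 2(b). Lemma 2(a) therefore shows that $\omega_\delta(\mu)\to0$ as $\delta\searrow0$.

Let $t>\delta^{-4}$. Using (5) on the days with $\bar K_t\ge1+\delta$, we obtain
$$\big|M(\hat b_t,\bar\mu_t,t^{1/4})-M^*(\bar\mu_t)\big|\le\omega_\delta(\bar\mu_t)+m(1+1/\delta)(\bar K_t-1).$$
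Now Lemma 1(c), the ergodic theorem and (i) give
$$\limsup_n|N_n-N(P)|\le E\{\omega_\delta(\bar\mu_0)\}\quad\text{a.s.}$$
Letting $\delta\searrow0$ proves (ii).

Assume (ii), write $N=N(P)$, and let $\hat b_t$ and $\bar K_t$ refer to the scheme (10). For integers $l\ge1$ put
$$V_t(l)=\frac1{(\hat b_t+u/l,\,X_t)}\le ml.$$
Then $V_t(l+1)-V_t(l)\ge d_l=1/[4ml(l+1)]$. By Theorem 1 and Lemma 1(a), the time average of $V_t(l)$ converges a.s. to $v_l=E\{1/(\bar Y+(u,X)/l)\}$. These numbers increase to $N$.

Define $l_t$ recursively as the least $l\ge1$ for which either $l\ge t^{1/4}$ or
$$A_t(l):=\sum_{0\le s<t}V_s(\max(l,l_s))>tN_t.$$
We claim that the scheme $b_t'=(\hat b_t+u/l_t)/(1+1/l_t)$ satisfies (i). Fix $l$.

First, $A_n(l)\le nN+o(n)$. This is clear if $l_s\le l$ for all $s<n$. Otherwise let $s$ be the last day before $n$ with $l_s>l$. Then $A_s(l)\le sN_s$, and so, uniformly in $s<n$,
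$$A_n(l)\le sN_s+m(1+n^{1/4})+\sum_{s<t<n}V_t(l)=sN+(n-s)v_l+o(n)\le nN+o(n).$$

Second, the days with $l_t\le l$ have density 0. If $n>l^4$ is such a day, then $A_n(l)>nN_n$. The preceding bound for $l+1$ gives
$$d_l\,\#\{s<n:l_s\le l\}\le A_n(l+1)-A_n(l)\le o(n).$$
This suffices, because the count increases only on such days.

Finally, put $h_t=V_t(\max(l,l_t))-V_t(l)\ge0$. By the first step, its time average is asymptotically at most $N-v_l$. When $l_t\le l$ we have $K(b_t',\bar\mu_t)\le2ml$. When $l_t>l$,
$$K(b_t',\bar\mu_t)\le(1+1/l)\big[\min(ml,\bar K_t)+E\{h_t|\dots,X_{t-1}\}\big].$$
By (14) and Lemma 1(c), the time average of $K(b_t',\bar\mu_t)$ is asymptotically at most $(1+1/l)(1+N-v_l)$. Let $l\to\infty$. □

**Remark 3.** The conditions can be met on any class where $N$ is constant. Two examples are the horse races of entropy zero, where $N=1$, and the races in which the past never rules out a horse, where $N=m$. Theorems 2, 3 and 5 together show that $N$ has a strongly consistent estimate on the class of all markets in $\mathscr X$ if and only if $\kappa(\mathscr X)=1$.

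## APPENDIX

We prove Lemma 5. Defeating a scheme by a succession of ever rarer changes is the method of Bailey (1976) and Ryabko (1988); see also Györfi, Morvai and Yakowitz (1998). Here the changes are dictated by a solution of (6).

**Proof of Lemma 5.** Let $i$ and $\nu$ attain the maximum in (6), and write $Z=Z_i$. Let $c$ be the portfolio that is uniform over the stocks $j$ with $\int x^j\,d\nu=1$. Then $(c,x)>0$ on $Z$, since otherwise a small atom at $x$ could be added to $\nu$ to increase $\nu(Z)$. For $0\le\varepsilon\le1$ define
$$b_\varepsilon=(1-\varepsilon)e_i+\varepsilon c,\qquad\lambda_\varepsilon(dx)=(b_\varepsilon,x)\,\nu(dx).$$
The $\lambda_\varepsilon$ are probability measures, and $\lambda_\varepsilon=(1-\varepsilon)\lambda_0+\varepsilon\lambda_1$. We have $\lambda_0(Z)=0$, and we set $\alpha=\lambda_1(Z)/4>0$. For $0<\varepsilon<1$, the return $(b_\varepsilon,x)$ is positive throughout $\mathscr X$, and $K(b_\varepsilon,\lambda_\varepsilon)=1$.

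Let $*$ be an extra symbol. Put $z(x)=x$ for $x\in Z$, and $z(x)=*$ for all other $x\in\mathscr X\cup\{*\}$. Let $j(*)=i$, and for $y\in Z$ let $j(y)$ be the first index with $y^j=1$. Then
$$\int\frac{x^{j(z(x))}}{(b_\varepsilon,x)}\,\lambda_\varepsilon(dx)=\int x^i\,d\nu+\nu(Z)=\kappa.\tag{16}$$

*Timetables.* A timetable is a periodic sequence $w$ in $\mathscr X\cup\{*\}$. Days marked $*$ are *open*, and the others are *booked*. The market $P_{w,\lambda}$ is obtained by giving $w$ a uniformly distributed phase and filling the open days with independent draws from $\lambda$. It is stationary and ergodic.

If $p$ is a period, the distribution prescribed for day $t$ can be recovered from $X_{t-p},X_{t-2p},\dots$ by the law of large numbers. It therefore equals $\bar\mu_t$. In particular, under $P_{w,\lambda_\varepsilon}$ we have $\bar Y_t=(b_\varepsilon,X_t)$ on open days.

*The induction.* We construct timetables $w^r$ with periods $n_r$, each retaining the bookings of the previous one. Let $w^0$ be entirely open and $n_0=1$. Step $r$ will book a further fraction at most $3\varepsilon_r$ of the days, where $\varepsilon_r\in\mathscr E$ is chosen with
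$$3\varepsilon_r\le\gamma2^{-r}/n_{r-1}.\tag{17}$$
Thus a fraction at least $1-\gamma$ always remains open.

Given $w^{r-1}$, write $\varepsilon=\varepsilon_r$ and $\sigma=\min_{x\in\mathscr X}(b_\varepsilon,x)\in(0,1]$. Consider the inequalities
$$\sum_{0\le t<n}\frac{X_t^{j(z(X_t))}}{\max\{\sigma,(\hat b_t,X_t)\}}\ge(1-2\gamma)\kappa n,\tag{18}$$
$$\#\{t<n:\ X_t\in Z,\ (\hat b_t,X_t)\le2\varepsilon\}\ge2\alpha\varepsilon n.\tag{19}$$
Under $P_{w^{r-1},\lambda_\varepsilon}$ both hold with probability tending to 1.

For (18), consistency shows that replacing $(\hat b_t,X_t)$ by $\bar Y_t$ changes the sum by $o(n)$ in probability. After this replacement the open days contribute at least $(1-\gamma)\kappa n+o(n)$, by (16). For (19), the open days with $X_t\in Z$ have frequency at least $3\alpha\varepsilon$. On these days $\bar Y_t\le\varepsilon$, and consistency applies again.

Choose $n=n_r$ to be a multiple of $n_{r-1}$ so large that
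$$n^{-1/3}\le2^{-r}\sigma^2,\qquad5n^{-1/3}\le\min(\gamma\sigma,\alpha\varepsilon),\tag{20}$$
and so that the event $B_r$ that (18) or (19) fails has probability at most $2^{-r}/3$. This event depends only on $X^n$.

Form a random timetable $w$ of period $n$ as follows. Each open residue of $w^{r-1}$ modulo $n$ is booked independently with probability $\varepsilon$, with a vector drawn from $\lambda_1$. Any $n$ consecutive days have distinct residues. Hence the distribution of $X^n$ under $P_{w,\lambda_0}$, averaged over $w$, is exactly its distribution under $P_{w^{r-1},\lambda_\varepsilon}$.

By Markov's inequality, $P_{w,\lambda_0}(B_r)>2^{-r}$ with probability at most $1/3$. Likewise, the newly booked fraction exceeds $3\varepsilon$ with probability at most $1/3$. Let $w^r$ be a realization for which neither happens.

*The limiting market.* Let $(U_r)$ have the Haar distribution on the inverse limit of the groups $\mathbb Z/n_r\mathbb Z$. Independently, let $\xi_t$ be independent draws from $\lambda_0$. Set $X_t=w^r_{U_r+t}$ if this day is booked for some $r$, and $X_t=\xi_t$ otherwise. This process is a factor of the product of an ergodic rotation and a Bernoulli shift, so it is a market in $\mathscr X$.

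By (17), its first $n_r$ terms agree with those obtained from $w^r$ alone, except with probability at most
$$n_r\sum_{s>r}3\varepsilon_s\le2^{-r}.$$
The Borel–Cantelli lemma now shows that, almost surely for all large $r$, inequalities (18) and (19) hold with $n=n_r$. Since $\lambda_0(Z)=0$, it also shows that $z(X_0),\dots,z(X_{n-1})$ is one of the $n$ cyclic shifts of $z(w^r_0),\dots,z(w^r_{n-1})$.

*Locating the phase.* Fix $r$. On day $t<n$, guess $z(X_t)$ by a plurality vote among the shifts that agree with the observations so far. Break ties by a fixed rule, and guess $*$ if no shift agrees. The guess $y_t$ is a function of $X^t$. This is the halving method of Barzdin and Freivald (1972). Each error eliminates at least half the surviving shifts. So almost surely for large $r$ there are at most $\log_2n\le n^{2/3}$ errors.

Let
$$F_t=1\{z(X_t)\ne y_t\},\qquad G_t=\frac{X_t^{j(y_t)}}{\max\{\sigma,(\hat b_t,X_t)\}}.$$
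Both lie in $[0,1/\sigma]$. By Chebyshev's inequality for martingale differences and (20), the sum $\sum_{t<n}G_t$ differs from $\sum_{t<n}E\{G_t|X^t\}$ by more than $n^{2/3}$ with probability at most $2^{-r}$. The same is true for $F_t$. Almost surely, neither deviation occurs for large $r$.

Since $j(y_t)$ is a function of $X^t$, we have $K_t\ge E\{G_t|X^t\}$. The variable $G_t$ equals the summand in (18) unless the guess is wrong. Therefore
$$\sum_{t<n}K_t\ge(1-2\gamma)\kappa n-n^{2/3}/\sigma-n^{2/3}\ge(1-3\gamma)\kappa n,$$
which is (a).

Also $\sum_{t<n}E\{F_t|X^t\}\le2n^{2/3}$. So the conditional probability of an error exceeds $1/2$ on at most $4n^{2/3}$ days. Remove these days, and the days with an actual error, from those counted in (19). By (20), at least $\alpha\varepsilon n$ days remain. On each of them $y_t=X_t\in Z$, $(\hat b_t,y_t)\le2\varepsilon$ and $\mu_t\{y_t\}\ge1/2$. This is (b).

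The martingale estimates are equally valid with the whole past in place of $X^t$, which gives the statements for $\bar K_t$ and $\bar\mu_t$. □
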